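\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{structure}{Structure}

\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\E{{\bf E}}\def\G{{\bf G}}
\def\I{{\bf I}}\def\M{{\bf M}}\def\Q{{\bf Q}}\def\R{{\bf R}}\def\bS{{\bf S}}
\def\U{{\bf U}}\def\V{{\bf V}}\def\W{{\bf W}}\def\X{{\bf X}}\def\Y{{\bf Y}}\def\Z{{\bf Z}}
\def\bTh{{\boldsymbol\Theta}}\def\bG{{\boldsymbol\Gamma}}\def\bXi{{\boldsymbol\Xi}}
\def\bOm{{\boldsymbol\Omega}}\def\bPi{{\boldsymbol\Pi}}\def\bLa{{\boldsymbol\Lambda}}
\def\trans{^{\rm T}}\def\wh{\widehat}\def\Ex{\mathbb{E}}\def\Pr{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\tr}{tr}

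\begin{document}

\title{Optimal Goodness-of-Fit Testing for Gaussian Reduced-Rank and Nested Reduced-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much signal a reduced-rank or nested reduced-rank regression model can miss before the misfit becomes detectable. The errors are independent Gaussian with known variance, the ranks may grow, and nothing is assumed about the strength of the retained components. For the hypothesis that the rank is at most $r$, we find the minimax separation up to numerical constants, for every design and every $r$. If $r$ is at most half its largest possible value, the squared separation is of order $\sqrt N(r+1)/\log^2(e+r)$, where $N$ is the number of estimable coefficients. A polynomial-time test attains this rate and yields an optimal lower confidence bound for the rank, whereas the likelihood ratio test can lose the logarithmic factor. For the nested model we find the separation up to constants, provided that the design is nearly separable and each constraint reduces dimension by a factor of at least two and at least a fixed power of the largest rank. The rate is $\sqrt N$ plus the geometric mean of the sizes of the two largest parameter blocks, with a discount determined by the third largest block and the largest rank.
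\end{abstract}

\section{Introduction}

Regression models with many functional responses and predictors are usually fitted after a drastic reduction of dimension, and what is learned from them depends on the dimensions that are kept. In the analysis of the Adelaide electricity data by \citet{liu2020}, for instance, the seven daily temperature curves of a week enter through one latent predictor, and the whole association is described by four components. Such a summary can be trusted only if it leaves little out. This raises a basic question: how much signal can a low-rank model miss before the data are able to reveal the misfit?

Testing the rank of a regression matrix is a classical problem. \citet{anderson1951} derived the likelihood ratio test, and \citet{schott1984} bounded null distributions uniformly over the nuisance parameters. \citet{chen2019} showed in fixed dimensions that the treatment of matrices of smaller rank affects both size and power. In high dimensions, \citet{bunea2011} selected the rank consistently when the nonzero singular values exceed the noise level. Much is known when the null hypothesis is pure noise; see \citet{baraud2002}, \citet{onatski2013} and \citet{carpentier2015}, and recently \citet{ahnouch2026} and \citet{azais2026}. For a composite low-rank null, \citet{carpentier2018} used a residual test to construct confidence sets in matrix completion. Two works are closest to ours. \citet{carpentier2019} found the minimax separation for testing the sparsity of a Gaussian mean vector. \citet{thepaut2024} estimated Schatten norms and singular values of a noisy matrix by polynomial approximation, with lower bounds from moment matching; see also \citet{kong2017}. Their results concern the whole spectrum rather than its part beyond a given rank. To our knowledge, the minimax separation has not been determined for a general rank, nor for a model with several rank constraints.

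We work in the setting of \citet{liu2020}. When $p$ functional predictors and $d$ functional responses are expanded in $J_x$ and $J_y$ basis functions, the regression takes the form
\begin{align}
\Y=\X\C_0+\E,\qquad \X\in\mathbb R^{n\times J_xp},\quad \Y\in\mathbb R^{n\times J_yd}.\label{eq:model}
\end{align}
Throughout, $\X$ is fixed with rank $r(\X)$, and $\E$ has independent $N(0,\sigma^2)$ entries with $\sigma$ known. Nested reduced-rank regression (NRRR) postulates that
\begin{align}
\C_0=(\I_{J_x}\otimes\V)\B\A\trans(\I_{J_y}\otimes\U\trans),\label{eq:nrrr}
\end{align}
where $\V$, $\B$, $\A$ and $\U$ have dimensions $p\times r_x$, $J_xr_x\times r$, $J_yr_y\times r$ and $d\times r_y$. Ordinary reduced-rank regression (RRR) is the case $r_x=p$, $r_y=d$. \citet{liu2020} choose the three ranks by weighing the residual sum of squares against a parameter count, and their theory takes the ranks as known.

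In this paper we find the limits of any procedure for checking such a choice. Let $N=r(\X)J_yd$ and $q=\min\{r(\X),J_yd\}$. For RRR with any design and any $r<q$, the smallest omitted sum of squares that can be detected uniformly is $\sigma^2\psi(r)$, up to numerical constants, where
\begin{align}
\psi(r)=\sqrt N\,\min(r+1,q-r)\left[\frac{\log\{e+r/(q-r)\}}{\log(e+r)}\right]^2.\label{eq:psi}
\end{align}
The usual chi-square approximation suggests a rate of at most $\sqrt N$. The true rate can be larger by a factor almost linear in $r$, because weak components inside the model can imitate components outside it. We attain \eqref{eq:psi} with a polynomial-time test that does not estimate any singular vector of the signal.

For NRRR with a nearly separable design and polynomially effective rank constraints (Assumptions \ref{as:design} and \ref{as:rank}), we again obtain the rate up to constants. It is governed by the \textit{geometric mean of the sizes of the two largest blocks} among $\V,\B,\A,\U$, rather than by the total parameter count. The third largest block decides whether the logarithmic gain in \eqref{eq:psi} survives. When it does not, the residual sum of squares, centered by the degrees of freedom of \citet{liu2020}, is rate optimal. The result holds for any fixed number of nested levels.

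Section \ref{sec:form} formulates the testing problems, and Section \ref{sec:comp} constructs the tests and a rank selector. The main results are in Section \ref{sec:theory}. Section \ref{sec:disc} discusses their scope, and the Appendix contains the proofs.

\section{Goodness of Fit under Rank Constraints}\label{sec:form}

\subsection{Problem Formulation}

For a class $\mathcal C$ of coefficient matrices, define the lack of fit
\[
\ell(\C_0)=\sigma^{-2}\inf_{\C\in\mathcal C}\|\X\C_0-\X\C\|_{\rm F}^2 .
\]
A possibly randomized test \textit{separates} two sets of parameters if it rejects with probability at most $0.1$ everywhere on the first and at least $0.9$ everywhere on the second. The \textit{squared minimax separation} $\rho^2(\mathcal C)$ is the infimum of all $t$ for which some test separates $\mathcal C$ from $\{\ell\ge t\}$. We write $\|\cdot\|$ for the Euclidean or operator norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constant factors, and $c$ and $C$ denote constants that may change from line to line.

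\begin{structure}{(Reduced rank)}
$\mathcal C_r=\{\C:\rank(\C)\le r\}$, where $0\le r<q$.
\end{structure}

Take the coordinates of $\Y/\sigma$ in an orthonormal basis of the column space of $\X$, and transpose if necessary. This gives a sufficient statistic
\begin{align}
\Z=\bTh+\E\in\mathbb R^{m\times q},\qquad m\ge q,\quad mq=N,\label{eq:white}
\end{align}
where from now on $\E$ has independent standard normal entries. The null hypothesis is $\rank(\bTh)\le r$. The lack of fit is $t_r(\bTh)$, the sum of the squared singular values of $\bTh$ beyond the $r$th.

The nested model is most conveniently described by arrays. The $i$th \textit{unfolding} of an array in $\mathbb R^{m_1\times\cdots\times m_L}$ is the matrix whose rows are indexed by its first $i$ indices and whose columns are indexed by the others.

\begin{structure}{(Nested ranks)}\label{st:chain}
$\mathcal T$ is the set of arrays whose $i$th unfolding has rank at most $k_i\ge1$, for $i=1,\ldots,L-1$.
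\end{structure}

This is the tensor-train format of \citet{oseledets2011}. Model \eqref{eq:nrrr} is exactly the case
\[
L=4,\qquad (m_1,m_2,m_3,m_4)=(p,J_x,J_y,d),\qquad (k_1,k_2,k_3)=(r_x,r,r_y).
\]
With $k_0=k_L=1$, put
\[
N=\prod_i m_i,\qquad D_i=k_{i-1}m_ik_i,\qquad k=\max_ik_i,\qquad
\omega=\min_{1\le i<L}\frac{\min(k_{i-1}m_i,\ m_{i+1}k_{i+1})}{k_i}.
\]
We call $D_i$ the size of the $i$th block and write $D_{(1)}\ge D_{(2)}\ge\cdots$ for the ordered sizes. For NRRR the block sizes are the numbers of entries of $\V,\B,\A,\U$. The quantity $df=\sum_iD_i-\sum_{i=1}^{L-1}k_i^2$ is then the degrees of freedom of \citet{liu2020} for a design of full column rank. The number $\omega$ is the smallest factor by which a constraint reduces the dimension left by its neighbors. We write $\rho^2(\mathcal T)$ for the squared minimax separation when an array $\Z=\bTh+\E$ is observed and the lack of fit is the squared distance from $\bTh$ to $\mathcal T$.

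\subsection{Other Models}

Structure \ref{st:chain} with $L=3$ covers models with one global reduction. If only the responses are reduced, the dimensions are $(r(\X),J_y,d)$ and the ranks are $(r,r_y)$. The change of basis used for \eqref{eq:white} then applies, so our results hold for every design. If only the predictors are reduced, the dimensions are $(p,J_x,J_yd)$ and the ranks are $(r_x,r)$. Larger values of $L$ give multi-resolution models, a direction suggested by \citet{liu2020}.

\section{Computation}\label{sec:comp}

\subsection{A Rank Test and Rank Selection}

If $\G_0$ is an independent standard Gaussian matrix or array, then $(\Z\pm\G_0)/\sqrt2$ are independent observations with unit noise and mean $\bTh/\sqrt2$. We call them the two \textit{copies} $\Z_1$ and $\Z_2$.

The test estimates a smoothed count of the zero singular values of $\bTh$. Polynomials in $\bTh\trans\bTh$ can be estimated without bias, but a polynomial can serve as a counter only on a bounded interval. Projecting out the estimated strong directions does not solve this problem, since it need not lower the rank. We use the first copy to shrink those directions by an invertible map. This bounds the spectrum and preserves the rank exactly.

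Let $C_0$ be a large numerical constant, and let $C_1\ge e$ be large enough given $C_0$. Define
\[
h=\min(r+1,q-r),\quad u=\log\Big(e+\frac r{q-r}\Big),\quad
K=\Big\lceil\frac{\log(e+h)}{2\log C_1}\Big\rceil,\quad \lambda=\tanh^2(u/K).
\]
With $T_K$ the Chebyshev polynomial of degree $K$, our counter is
\begin{align}
P_r(x)=\frac{1-T_K(1-2x)}{2K^2x}\times
\frac{1+T_K\{(1+\lambda-2x)/(1-\lambda)\}}{1+\cosh(2u)}.\label{eq:poly}
\end{align}
Chebyshev polynomials play a similar role in the support size estimator of \citet{wu2019}. To remove the bias we add imaginary noise, a device from the measurement error literature \citep{stefanski1989}. The procedure is given in Algorithm \ref{alg:rank}. It takes $O(mq^2+Kq^3)$ arithmetic operations.

\begin{algorithm}[htp]
\caption{Test of $\rank(\bTh)\le r$}\label{alg:rank}
\begin{algorithmic}
\STATE Form the copies $\Z_1,\Z_2$, and set $\tau=C_0\sqrt N$.
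\STATE (1). Shrinkage: compute $\wh\bS=\Z_1\trans\Z_1-m\I$ and $\M=(2\wh\bS+4\tau\I)^{-1/2}$. Accept if $2\wh\bS+4\tau\I$ is not positive definite.
\STATE (2). Counting: draw a standard Gaussian $m\times q$ matrix $\G$, and compute
\[
\W=(\Z_2+{\rm i}\G)\M,\qquad \wh H_r={\rm Re}\,\tr P_r(\W\trans\W),
\]
where the transpose is taken without complex conjugation.
\STATE (3). Decision: reject if the $(r+1)$th largest eigenvalue of $\wh\bS$ exceeds $\tau$, or if $\wh H_r<q-r-C_1^K$.
\end{algorithmic}
\end{algorithm}

To select the rank, run the algorithm for $r=0,1,\ldots$ with the same random draws. Let $\wh r$ be the first value accepted, with $\wh r=q$ if there is none.

\subsection{Tests for the Nested Model}\label{sec:nested}

An array belongs to $\mathcal T$ if and only if it lies in a subspace of the form
\begin{align}
\mathcal L_{j-1}\otimes\mathbb R^{m_j}\otimes\mathcal R_{j}.\label{eq:one}
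\end{align}
Here $j$ is any fixed index, $\mathcal L_0=\mathcal R_L=\mathbb R$, and the subspaces $\mathcal L_i\subseteq\mathcal L_{i-1}\otimes\mathbb R^{m_i}$ and $\mathcal R_i\subseteq\mathbb R^{m_{i+1}}\otimes\mathcal R_{i+1}$ have dimension $k_i$. Indeed, when $\omega\ge1$ they can be chosen successively to contain the column and row spaces of the unfoldings.

The \textit{residual test} computes ${\rm SSE}=\min_{\bTh\in\mathcal T}\|\Z-\bTh\|_{\rm F}^2$ and rejects when
\[
{\rm SSE}>N-df+C\big\{\sqrt N+(D_{(1)}D_{(2)})^{1/2}\big\}.
\]
We use it when $k^2\le D_{(3)}$.

Otherwise we use a \textit{two-stage test}. Choose $j$ with $k_j=k$, and relax the $j$th constraint by considering the subspaces
\begin{align}
\mathcal L_{j-1}\otimes\mathbb R^{m_j}\otimes\mathbb R^{m_{j+1}}\otimes\mathcal R_{j+1},\label{eq:two}
\end{align}
which have dimension $D=D_jD_{j+1}/k^2$. Let $\wh\bPi$ be the projection onto a subspace of this form that is closest to $\Z_1$. The first stage rejects when
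\[
\|\Z_1-\wh\bPi\Z_1\|_{\rm F}^2>N-D+C\big\{\sqrt N+(DD_{(3)})^{1/2}\big\}.
\]
The second stage regards $\wh\bPi\Z_2$ as a $k_{j-1}m_j\times m_{j+1}k_{j+1}$ matrix and applies Algorithm \ref{alg:rank} with rank $k$. In both tests $C$ is a large constant depending only on $L$.

\section{Theoretical Analysis}\label{sec:theory}

We begin with a single rank constraint. No condition is placed on the design, the dimensions or the signal.

\begin{theorem}{(Reduced rank)}\label{th:rank}
In Model \eqref{eq:model}, for every design and every $0\le r<q$,
\[
\rho^2(\mathcal C_r)\asymp\psi(r),
\]
with numerical constants. Moreover, for every $\bTh$ the following holds with probability at least $0.95$, simultaneously for all $r<q$: Algorithm \ref{alg:rank} accepts if $\rank(\bTh)\le r$, and rejects if $t_r(\bTh)\ge C\psi(r)$.
\end{theorem}

Theorem \ref{th:rank} shows that the rate is $\sqrt N$ for bounded $r$ and grows like $\sqrt Nr/\log^2r$ up to $r=q/2$. As $r$ approaches $q$ the logarithmic gain fades, and the rate is $\sqrt N(q-r)$ once $q-r\le\sqrt q$, say. For the lower bound we draw the squared singular values from two distributions with matching moments, only one of which has an atom at zero. For $r$ close to $q$ these singular values are embedded in a matrix with an otherwise flat spectrum, which conceals their directions.

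\begin{corollary}{(Rank selection)}
Set $\psi(q)=0$. With probability at least $0.95$, $\wh r\le\rank(\bTh)$ and $t_{\wh r}(\bTh)\le C\psi(\wh r)$. Conversely, suppose that a selector $\tilde r$ satisfies $\Pr\{\tilde r\le\rank(\bTh)\}\ge0.9$ for all $\bTh$. Then for each $r<q$ there is a $\bTh$ with $t_r(\bTh)\ge c\psi(r)$ and $\Pr(\tilde r\le r)\ge0.1$.
\end{corollary}

The first statement follows from the simultaneous guarantee, and the second from the lower bound applied to the test that rejects when $\tilde r>r$. The likelihood ratio statistic $t_r(\Z)$ does not achieve the same accuracy, however its critical value is chosen.

\begin{proposition}\label{pr:lrt}
Suppose that $r\to\infty$, $r/q\to0$ and $m/q$ has a finite limit. Then eventually no test that rejects when $t_r(\Z)$ exceeds a fixed critical value separates $\mathcal C_r$ from $\{\ell\ge r\sqrt N/3\}$.
\end{proposition}

For the nested model we use two conditions.

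\begin{assumption}\label{as:design}
There are positive definite matrices $\bG_1\in\mathbb R^{J_x\times J_x}$ and $\bG_2\in\mathbb R^{p\times p}$ and a constant $\kappa$ such that $\bG_1\otimes\bG_2\preceq\X\trans\X\preceq\kappa\,\bG_1\otimes\bG_2$.
\end{assumption}

\begin{assumption}\label{as:rank}
For some constant $\eta>0$, $\omega\ge\max(2,k^\eta)$.
\end{assumption}

Assumption \ref{as:design} holds for every design with bounded condition number. Since $\bG_1$ and $\bG_2$ are arbitrary, it also permits rapid decay across the basis functions and strong collinearity among the predictors. It does require $n\ge J_xp$.

\begin{theorem}{(Nested ranks)}\label{th:nested}
Fix $L\ge3$, and define
\begin{align}
\Psi=\sqrt N+\sqrt{D_{(1)}D_{(2)}}\left\{\frac1{\log^2(e+k)}+\min\Big(1,\frac{\sqrt{D_{(3)}}}k\Big)\right\}.\label{eq:Psi}
\end{align}
\begin{enumerate}
\item[(i)] If $\omega\ge2$, the tests of Section \ref{sec:nested} give $\rho^2(\mathcal T)\lesssim\Psi$.
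\item[(ii)] Under Assumption \ref{as:rank}, $\rho^2(\mathcal T)\asymp\Psi$.
\item[(iii)] If only $\omega\ge2^{L-1}$ is assumed, then $\rho^2(\mathcal T)\gtrsim\Psi/\log^2(e+k)$.
\end{enumerate}
The constants depend only on $L$ and, in (ii), on $\eta$. Under Assumption \ref{as:design}, the same bounds hold with $L=4$ for testing the NRRR model \eqref{eq:nrrr} in the regression \eqref{eq:model}, with constants that also depend on $\kappa$.
\end{theorem}

To see why the geometric mean appears, note that the model is linear in its largest block once the other blocks are fixed. Fitting that block removes a chi-square variable with a known mean. Only its fluctuation matters, and maximizing over the other blocks inflates the fluctuation from $\sqrt{D_{(1)}}$ to $\sqrt{D_{(1)}D_{(2)}}$. If the blocks beyond the two largest are small, they can be learned first, and the gain of Theorem \ref{th:rank} is recovered. If they are large, they hide the matrix to which that theorem would be applied. The main step of the lower bound shows that all the weak components together still fail to reveal their common subspace.

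For example, let $p=d=J_x=J_y=J$ and $r_x=r=r_y=k\le J^{0.9}$, with $J$ large and a well-conditioned design. The nested model can then be checked at the rate $J^2+Jk^2$, and the residual test is optimal. Checking the local rank alone requires $J^2k/\log^2(e+k)$. The nested hypothesis is therefore no harder to test than pure noise as long as $k\le\sqrt J$, although its local constraint by itself becomes harder as soon as $k$ diverges.

\section{Discussion}\label{sec:disc}

We have treated the basis-expanded data as given and assumed white Gaussian errors of known variance. Unknown error covariances and discretely observed curves are not covered. For the nested model, designs far from separable remain open, as does the exact logarithmic factor when $\omega$ grows more slowly than every power of $k$.

The optimal nested tests also require a global least squares fit, for which we give no efficient algorithm. There is a polynomial-time alternative. The squared distance to $\mathcal T$ is at most the sum of the tails of the unfoldings \citep{oseledets2011}. Hence, when $\omega\ge2$, applying Algorithm \ref{alg:rank} to each unfolding, with larger constants to share the error probability, gives the rate $\sqrt Nk/\log^2(e+k)$. This matches Theorem \ref{th:nested} for bounded ranks. It would be interesting to know how close an efficient test can come to $\Psi$ when the ranks grow.

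\section*{Appendix}
\subsection*{A: Proofs of Main Theoretical Results}

\subsubsection*{Preliminaries}

Letters denoting dimensions in the lemmas are local to them. For an $n\times M$ standard Gaussian matrix $\G$ with $M\le n$, all singular values lie within $\sqrt M+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson2001}. Since $\G$ has full rank almost surely, bounded $n$ causes no difficulty, and we obtain
\begin{align}
\Pr(\text{all singular values of $\G$ lie in }[c\sqrt n,C\sqrt n])\ge0.99\qquad\text{if }M\le\lceil3n/4\rceil.\label{eq:sv}
\end{align}

All lower bounds use the following principle. Suppose that two priors give probability at least $0.8$ to the null and to the alternative, respectively, and that the two laws of the data are within total variation distance $0.2$. Then no test separates the hypotheses, since its average rejection probabilities would be at most $0.3$ and at least $0.7$. We bound the distance $\delta$ between laws with densities $f_0,f_1$ relative to a reference law by
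\begin{align}
4\delta^2\le\Ex_{\rm ref}(f_0-f_1)^2.\label{eq:chi}
\end{align}

As a first application, compare $\bTh={\bf 0}$ with $\bTh=(\varepsilon/\sqrt N)^{1/2}\G$ in \eqref{eq:white}, where $\varepsilon$ is a small constant. The right side of \eqref{eq:chi} is $(1-\varepsilon^2/N)^{-N/2}-1$, which is small. By \eqref{eq:sv} and interlacing, $\G$ has at least $3q/4$ singular values above $c\sqrt m$ with probability at least $0.99$. Thus
\begin{align}
\{{\bf 0}\}\text{ cannot be separated from }\{t_r\ge c\sqrt N\}\text{ when }r\le q/2.\label{eq:base}
\end{align}

The next lemma is the standard dual form of the extremal property of $T_K$.

\begin{lemma}\label{le:mom}
Let $K\ge1$ be an integer, $v>0$ and $\lambda=\tanh^2(v/K)$. There are distributions $\nu_0$ on $[0,1]$ and $\nu_1$ on $[\lambda,1]$ with the same first $K$ moments and with $\nu_0\{0\}=\cosh^{-2}v$.
\end{lemma}

\begin{proof}
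Let $y_0<\cdots<y_K$ be the points of $[\lambda,1]$ at which $T_K\{(1+\lambda-2y_i)/(1-\lambda)\}=(-1)^i$. Lagrange interpolation gives $f(0)=\sum_ic_if(y_i)$ for all polynomials $f$ of degree at most $K$, where $c_i$ has sign $(-1)^i$. Since $(1+\lambda)/(1-\lambda)=\cosh(2v/K)$, we get $\sum c_i=1$ and $\sum|c_i|=\cosh(2v)$. The measures $\delta_0+\sum_{i\ {\rm odd}}|c_i|\delta_{y_i}$ and $\sum_{i\ {\rm even}}c_i\delta_{y_i}$ have the same moments up to order $K$, and each has mass $\cosh^2v$. Normalize them.
\end{proof}

A \textit{Haar frame} is a uniformly distributed matrix with orthonormal columns.

\begin{lemma}\label{le:haar}
Let $\bXi$ be an $n\times M$ Haar frame. For fixed matrices $\bLa$ and $\B$ with $\|\B\|^2\le n/12$,
\[
\Ex\exp\langle\bXi,\bLa\rangle\le\exp\{3\|\bLa\|_{\rm F}^2/(2n)\},\qquad
\Ex\exp\|\B\bXi\|_{\rm F}^2\le\exp(6M\|\B\|_{\rm F}^2/n).
\]
\end{lemma}

\begin{proof}
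Write $\G=\bXi(\G\trans\G)^{1/2}$. The two factors are independent, and $\Ex(\G\trans\G)^{1/2}=\gamma\I$ for a scalar $\gamma$. We have $\Ex\tr\G\trans\G=nM$ and $\Ex\tr(\G\trans\G)^2=nM(n+M+1)$, so H\"older's inequality gives $\gamma^2\ge n/3$. By Jensen's inequality, $\Ex f(\bXi)\le\Ex f(\G/\gamma)$ for convex $f$. Evaluate the two Gaussian integrals, using $-\log(1-y)\le2y$ for $0\le y\le1/2$ in the second.
\end{proof}

\begin{lemma}\label{le:spike}
Let $a\le p$, $n_1=aJ$ and $4\le4k\le\min(n_1,n_2)$, and observe $\Z=\bTh+\E\in\mathbb R^{pJ\times n_2}$. In each of the following cases, $\mathcal N$ cannot be separated from $\{t_k\ge c\,\theta k\sqrt{n_1n_2}\}$.
\begin{enumerate}
\item[(a)] $p=a$, $\mathcal N$ consists of the matrices of rank at most $k$, and $\theta=\log^{-2}(e+k)$.
\item[(b)] $a=1$, $p\ge k^\eta$, $\mathcal N$ consists of the sums of $k$ terms $(z\otimes\xi)w\trans$ with $z\in\mathbb R^p$, $\xi\in\mathbb R^J$, $w\in\mathbb R^{n_2}$, and $\theta=1$.
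\item[(c)] $\min(p/a,n_1/k)\ge k^\eta$, $\mathcal N=\{(\V\otimes\I_J)\bOm:\V\in\mathbb R^{p\times a},\ \rank(\bOm)\le k\}$, and $\theta=\log^{-2}(e+k)+\min(1,\sqrt{pa}/k)$.
\end{enumerate}
The constant $c$ is numerical in (a) and depends only on $\eta$ in (b) and (c).
\end{lemma}

\begin{proof}
\textit{The priors.} Let
\[
\bTh=\sum_{i=1}^{2k}\sqrt{\beta x_i}\,u_iw_i\trans,\qquad u_i=(\V_i\otimes\I_J)\xi_i,
\]
where the $\xi_i\in\mathbb R^{n_1}$ and $w_i\in\mathbb R^{n_2}$ are independent uniform unit vectors. In (a), $\V_i=\I$. In (b), the $\V_i$ are independent uniform unit vectors. In (c), all $\V_i$ equal one $p\times a$ Haar frame $\V$. For a small numerical $\varepsilon\le1/4$, take $\beta=\varepsilon\sqrt{n_1n_2}$ in (a) and (b), and multiply this value by $\min(1,\sqrt{pa}/k)$ in (c). The $x_i$ are independent draws from $\nu_0$ under the first prior and from $\nu_1$ under the second. These come from Lemma \ref{le:mom} with $v=1/5$ and with $K$ chosen below.

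Under $\nu_0$, the expected number of nonzero $x_i$ is $2k\tanh^2(1/5)\le0.08k$. Hence $\bTh\in\mathcal N$ with probability at least $0.9$. By \eqref{eq:sv}, the Gram matrices of the $\xi_i$ and of the $w_i$ are at least $c\I$ with probability at least $0.9$. The same is then true for the $u_i$; in (b) this follows from the Schur product theorem. Under $\nu_1$, the matrix $\bTh$ therefore has $2k$ squared singular values above $c\beta\lambda$, and $t_k(\bTh)\gtrsim k\beta/K^2$.

\textit{Replacing one term.} Change the law of the $x_i$ from $\nu_0$ to $\nu_1$ one index at a time, and let $\delta$ be the total variation distance in the $i$th step. Write $\Z$ as the sum of
\[
\Z_-=\bTh_-+\E_1\qquad\text{and}\qquad\Z_+=\sqrt{\beta x_i}\,u_iw_i\trans+\E_2,
\]
where $\bTh_-$ collects the other terms and $\E_1,\E_2$ are independent with entry variance $1/2$. Revealing both summands can only increase $\delta$, and the law of $\Z_-$ does not change in this step. Given $\Z_-$, the matrix $\Z_+$ is a Gaussian mixture in which $\V_i$ follows its posterior law and $x_i,\xi_i,w_i$ follow their priors.

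Relative to the law of $\E_2$, the likelihood ratios of two means have inner product $\exp(2\langle\cdot,\cdot\rangle)$. Apply \eqref{eq:chi} conditionally on $\Z_-$, expand the exponential and average. The odd terms vanish, and we find
\[
4\delta^2\le\sum_{l\ge1}\frac{(2\beta)^{2l}}{(2l)!}\Big\{\int x^l\,d(\nu_0-\nu_1)\Big\}^2\Ex\langle u,u'\rangle^{2l}\,\Ex\langle w,w'\rangle^{2l},
\]
where primes denote draws that are independent given $\Z_-$. Let $\V,\V'$ be the two posterior draws of $\V_i$, and put $\R=\V\trans\V'$ and $\zeta=\|(\R\otimes\I_J)\xi'\|^2\le1$. A uniform unit vector $w\in\mathbb R^n$ satisfies $\Ex\langle w,y\rangle^{2l}\le(2l-1)!!\,\|y\|^{2l}/n^l$, and $\{(2l-1)!!\}^2\le(2l)!$. Consequently
\begin{align}
4\delta^2\le\sum_{l>K}4^{-l}\,\Ex\zeta^l.\label{eq:step}
\end{align}
In (a), take $K=\lceil\log_2(10k)\rceil$. Then $\delta\le2^{-K}$, and the $2k$ steps add up to at most $0.2$.

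The classes in (b) and (c) contain a copy of the class in (a). We may therefore assume that $k$ exceeds any given constant depending on $\eta$, and in (c) that $\sqrt{pa}\ge k/\log^2(e+k)$. Take $K=\lceil7/\eta\rceil$. By \eqref{eq:step}, it suffices to prove $\Ex\zeta^K\lesssim k^{-3}$, for the steps then add up to $O(k^{-1/2})$. In (b) the posterior equals the prior, so $\Ex\zeta^K\le(2K-1)!!/p^K\lesssim k^{-7}$.

\textit{The common subspace remains hidden.} Consider (c), and write $\bTh_-=(\V\otimes\I_J)\bOm$. For any event $\mathcal A$ concerning two posterior draws $(\V,\bOm)$ and $(\V',\bOm')$,
\begin{align}
\Pr(\mathcal A)^2\le\Ex_{\rm prior}\big[\exp(2\langle\bTh_-,\bTh_-'\rangle)1_{\mathcal A}\big],\label{eq:rep}
\end{align}
where the draws on the right are independent. To prove this, let $\Lambda$ be the prior average of the likelihood ratio of $\Z_-$ relative to pure noise. Let $\Lambda_{\mathcal A}\le\Lambda^2$ be the average of the product of two such ratios with $1_{\mathcal A}$. Then $\Pr(\mathcal A)=\Ex_{\rm ref}(\Lambda_{\mathcal A}/\Lambda)\le(\Ex_{\rm ref}\Lambda_{\mathcal A})^{1/2}$, which is \eqref{eq:rep}. This use of second moments to rule out recovery is in the spirit of \citet{banks2018}.

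The law of $\bOm$ is invariant under rotations on both sides. We can thus write $\bOm=\bXi\bS\W\trans$, where $\bXi$ and $\W$ are Haar frames with $2k$ columns, $\bS$ is diagonal, and the three are independent. The Gaussian singular value bound gives $\|\bS\|^2\le C\beta$ outside an event of probability $O(e^{-ck})$. Fix $\V,\V'$ and values of $\bS,\bS'$ that satisfy this bound, and abbreviate $\R_J=\R\otimes\I_J$. Apply Lemma \ref{le:haar} successively to $\bXi$, $\W$ and $\bXi'$:
\begin{align*}
\Ex\exp(2\langle\bOm,\R_J\bOm'\rangle)
&\le\Ex\exp\Big(\frac{C\beta}{n_1}\|\R_J\bOm'\W\|_{\rm F}^2\Big)
\le\Ex\exp\Big(\frac{C\beta^2k}{n_1n_2}\|\R_J\bXi'\|_{\rm F}^2\Big)\\
&\le\exp\Big(\frac{C\beta^2k^2}{n_1n_2\,a}\|\R\|_{\rm F}^2\Big)
\le\exp(p\|\R\|_{\rm F}^2/24).
\end{align*}
The conditions on operator norms in the second and third steps hold for small $\varepsilon$, since $\beta^2\le\varepsilon^2n_1n_2$ and $k\le n_1$. The last step uses $\beta^2k^2\le\varepsilon^2n_1n_2\,pa$.

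One more application of Lemma \ref{le:haar} gives $\Ex_{\rm prior}\exp(p\|\R\|_{\rm F}^2/12)\le\exp(a^2/2)$. Let $t=k^{-\eta/2}$. Each posterior draw has the prior as its marginal law, so \eqref{eq:rep} yields
\[
\Pr(\|\R\|_{\rm F}^2\ge at)\le O(e^{-ck})+\exp(-pat/48+a^2/4).
\]
Since $a\le pt^2$, we have $a^2\le pat^2$ and $pat\ge\sqrt{pa}\ge k/\log^2(e+k)$. The right side is therefore $O(k^{-3})$. When $\|\R\|_{\rm F}^2<at$, Lemma \ref{le:haar} with $M=1$ gives $\Ex\{\exp(n_1\zeta/12)\mid\R\}\le\exp(n_1t/2)$. Hence $\zeta>12t$ has conditional probability at most $e^{-n_1t/2}\le e^{-k/2}$. Altogether $\Ex\zeta^K\le(12t)^K+O(k^{-3})\lesssim k^{-3}$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:rank}}

\begin{proof}[Proof of the upper bound]
Write $\bTh$ for the common mean of the two copies, which changes $t_r$ by a factor of two, and write $\E_1,\E_2$ for their noise matrices. Let $s_1\ge\cdots\ge s_q$ be the eigenvalues of $\bS=\bTh\trans\bTh$, and let $\bPi$ project onto the column space of $\bTh$.

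\textit{Shrinkage.} For a unit vector $w$,
\[
|w\trans(\wh\bS-\bS)w|\le\tfrac12\|\bTh w\|^2+2\|\bPi\E_1\|^2+\|\E_1\trans\E_1-m\I\|.
\]
The projection $\bPi$ has rank at most $q$. For large $C_0$, the last two terms therefore add up to at most $\tau$ with probability at least $0.99$. On this event
\begin{align}
\tfrac12\bS-\tau\I\preceq\wh\bS\preceq\tfrac32\bS+\tau\I,\qquad
\bS+2\tau\I\preceq\M^{-2}\preceq3(\bS+2\tau\I).\label{eq:loew}
\end{align}
By the Courant--Fischer theorem, the eigenvalues $x_1\ge\cdots\ge x_q$ of $\M\bS\M$ satisfy
\begin{align}
\frac{s_j}{3(s_j+2\tau)}\le x_j\le\frac{s_j}{s_j+2\tau}\le1.\label{eq:x}
\end{align}
Condition on such a $\Z_1$. Note that $\|\bTh\M\|\le1$ and $\|\M\|^2\le1/\tau$.

\textit{Moments.} Put $\bLa=\E_2+{\rm i}\G$, so that $\W=(\bTh+\bLa)\M$. The function $f_l=\tr(\W\trans\W)^l$ is a polynomial in the entries of $\bLa$ that involves no conjugates. Since $e^{{\rm i}\phi}\bLa$ has the law of $\bLa$ for every $\phi$, all nonconstant monomials have mean zero. Thus $\Ex f_l=\sum_jx_j^l$.

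With $\E_\pm=(\E_2\pm\G)/\sqrt2$, we have
\[
\bLa\trans\bLa=\E_2\trans\E_2-\G\trans\G+{\rm i}(\E_+\trans\E_+-\E_-\trans\E_-),
\]
in which the means of the four Wishart matrices cancel. By the Gaussian singular value bound, the $L^{16q}$ norms of $\|\bLa\|$, $\|\bPi\bLa\|$ and $\|\bLa\trans\bLa\|$ are $O(\sqrt m)$, $O(\sqrt q)$ and $O(\sqrt N)$. Expanding $\W\trans\W$ shows that the corresponding norms of $\|\W\trans\W\|$ and $\|\W\|$ are $O(1)$ and $O(\sqrt{m/\tau})$. The gradient of $f_l$ with respect to $\bLa$ is $2l\,\W(\W\trans\W)^{l-1}\M$. For $l\le2q$, the Gaussian Poincar\'e inequality and the Cauchy--Schwarz inequality give
\[
{\rm var}({\rm Re}f_l)\le\frac{4l^2q}\tau\,\Ex\big(\|\W\|^2\|\W\trans\W\|^{2l-2}\big)\le C^l\frac{qm}{\tau^2}\le C^l.
\]
By Chebyshev's inequality and a geometric sum, with probability at least $0.99$,
\[
\Big|{\rm Re}f_l-\sum_jx_j^l\Big|\le C^l\qquad\text{for all }1\le l\le2q,
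\]
for a larger $C$. A polynomial of degree at most $2K$ that is bounded by one on $[0,1]$ has coefficients at most $C^K$, as is seen by expanding it in the polynomials $T_l(1-2x)$. This determines $C_1$ such that, for every such polynomial $P$ with $K\le q$,
\begin{align}
\Big|{\rm Re}\,\tr P(\W\trans\W)-\sum_jP(x_j)\Big|\le C_1^K.\label{eq:err}
\end{align}
The two events used so far do not depend on $r$. The rest of the argument is deterministic.

\textit{The polynomial.} Our choice of $K$ satisfies $K\le q$. Since $u\ge1$, we also have $K^{-2}\le2\lambda$, and so
\[
C_1^K\le C_1\sqrt{e+h}\lesssim h/K^2\lesssim h\lambda.
\]
At $x=\sin^2\phi$, the first factor of \eqref{eq:poly} equals $\sin^2(K\phi)/(K^2\sin^2\phi)$. It thus lies between $0$ and $\min\{1,1/(K^2x)\}$. The second factor is nonnegative on $[0,1]$, convex and decreasing on $[0,\lambda]$, and at most $\cosh^{-2}u\le1/2$ on $[\lambda,1]$. Both factors equal one at zero. Moreover $r\cosh^{-2}u\le\min(r,4re^{-2u})\le h$. Therefore $P_r(0)=1$, and on $[0,1]$,
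\begin{align}
0\le P_r(x)\le1-\tfrac12\min(1,x/\lambda),\qquad rP_r(x)\le2h\lambda/x\quad\text{if }x\ge\lambda.\label{eq:P}
\end{align}

\textit{The decision.} If $\rank(\bTh)\le r$, the $(r+1)$th eigenvalue of $\wh\bS$ is at most $\tau$ by \eqref{eq:loew}. Also $\sum_jP_r(x_j)\ge q-r$, so the test accepts by \eqref{eq:err}.

Conversely, suppose that the test accepts. Then $s_{r+1}\le4\tau$ by \eqref{eq:loew}. With $t=\sum_{j>r}x_j$, inequality \eqref{eq:x} gives $t_r(\bTh)\le18\tau t$. By \eqref{eq:err},
\[
\sum_{j>r}\{1-P_r(x_j)\}\le\sum_{j\le r}P_r(x_j)+Ch\lambda.
\]
Let $y=x_{r+1}\le1$. If $y\ge\lambda$, this and \eqref{eq:P} give $t/(2y)\le2h\lambda/y+Ch\lambda$. If $y<\lambda$, they give $t/(2\lambda)\le r+Ch$, and also $t\le(q-r)\lambda$. In both cases $t\lesssim h\lambda$. Finally, $\log(e+r)\le\log(e+h)+u\lesssim K+u$, so that
\[
\sqrt\lambda\le\min(1,u/K)\lesssim u/\log(e+r).
\]
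Hence $t_r(\bTh)\lesssim\psi(r)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Put $b=q-r$. The case $r=0$ is \eqref{eq:base}, and the case $1\le r\le q/4$ is Lemma \ref{le:spike}(a).

Suppose next that $r>q/4$ and $b\ge q/100$. Let $r'=\lfloor b/3\rfloor\le r$. Append a known diagonal block of order $r-r'$ with sufficiently large entries to the priors for rank $r'$ in dimensions $(m-r+r')\times(b+r')$. These dimensions are of the same order as $m$ and $q$, and $4r'\le b+r'$. The preceding cases give the bound $c\sqrt N\,b/\log^2(e+r)\gtrsim\psi(r)$.

It remains to treat $b<q/100$. Let $M=\lfloor q/2\rfloor$, and apply Lemma \ref{le:mom} with $K=\lceil\log_2(10q)\rceil$ and $\cosh^2v=M/(10b)$. Then $v\asymp u$ and $v\lesssim K$, so $\lambda\asymp u^2/\log^2(e+r)$. Draw a Haar frame $(w_1,\ldots,w_M)$ in $\mathbb R^q$, independent signs $\epsilon_i$, and independent $x_i$ from $\nu_0$ or from $\nu_1$. Define
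\[
\Q=\I_q+\sum_{i=1}^M(\epsilon_i\sqrt{x_i}-1)w_iw_i\trans .
\]
Under $\nu_0$ the nullity of $\Q$ is binomial with mean $10b$, so $\rank(\Q)\le r$ with probability at least $0.8$ by Chebyshev's inequality. Under $\nu_1$, $\Q^2\succeq\lambda\I$.

If $m\le2q$, let $\bTh$ be $\sqrt q\,\Q/8$, padded with zero rows. If $m>2q$, let $\bTh=\sqrt\alpha\,\G\Q$, where $\alpha=\sqrt{q/m}/8$ and $\G$ is standard Gaussian of dimension $m\times q$. In both cases, using \eqref{eq:sv} in the second, $t_r(\bTh)\gtrsim b\lambda\sqrt N\asymp\psi(r)$ under $\nu_1$ with probability at least $0.99$.

Change the law of the $x_i$ one index at a time, revealing all the other triples $(w_j,\epsilon_j,x_j)$. The vector $w=w_i$ is then uniform on the unit sphere of a known subspace of dimension $q'\ge q/2$. Two independent draws satisfy $\Ex\langle w,w'\rangle^{2l}=(1/2)_l/(q'/2)_l$, where $(\cdot)_l$ is the rising factorial.

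If $m\le2q$, subtracting the known terms leaves the mean $y\,ww\trans$, with $y=\sqrt q(\epsilon_i\sqrt{x_i}-1)/8$. The likelihood ratios for two values $y,y'$ have inner product
\[
\Ex\exp(yy'\langle w,w'\rangle^2)=\sum_lc_l(yy')^l,\qquad0\le c_l\le(4/q)^l,\quad y^2\le q/16.
\]
If $m>2q$, only the part of $\Z$ in the known subspace is informative. After division by $\sqrt{1+\alpha}$, its rows are independent $N({\bf 0},\I+y\,ww\trans)$, with $y=\alpha(x_i-1)/(1+\alpha)$. The inner product is now
\[
\Ex(1-yy'\langle w,w'\rangle^2)^{-m/2}=\sum_lc_l(yy')^l,\qquad0\le c_l\le(2m/q)^l,\quad y^2\le q/(64m).
\]
In either case the first $K$ moments of $y$ agree under $\nu_0$ and $\nu_1$. By \eqref{eq:chi}, each step satisfies $4\delta^2\le4\sum_{l>K}4^{-l}$, and hence $\delta\le2^{-K}$. The $M$ steps add up to less than $0.2$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{pr:lrt}}

\begin{proof}
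As the $r$ nonzero singular values of a null matrix tend to infinity, $t_r(\Z)$ converges in law to a chi-square variable with $(m-r)(q-r)$ degrees of freedom. A valid critical value is therefore eventually at least $(m-r)(q-r)\ge N-r(m+q)$.

Let $\bTh=\sqrt\alpha\,\G$ with $\alpha=r/(2\sqrt N)$. Since $r\|\G\|^2=o_p(N)$, we have $t_r(\bTh)\ge r\sqrt N/3$ with probability tending to one. The matrix $\Z/\sqrt{1+\alpha}$ is standard Gaussian. By the Marchenko--Pastur law, a positive fraction of its squared singular values exceed $m+q+\sqrt N$, with probability tending to one. Hence
\[
t_r(\Z)\le\|\Z\|_{\rm F}^2-r(m+q+\sqrt N)=N-r(m+q)-r\sqrt N/2+O_p(\sqrt N),
\]
and the average power tends to zero.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:nested}}

\begin{lemma}\label{le:unif}
Let $\bPi$ range over the projections onto the subspaces \eqref{eq:one}, or onto the subspaces \eqref{eq:two}, for a fixed $j$. Let $D$ be their dimension. Let $g$ be the sum of the $D_i$ over $i\ne j$, or over $i\ne j,j+1$, respectively. For every $\bTh$, with probability at least $0.95$, all $\bPi$ satisfy
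\[
\Big|\|\Z-\bPi\Z\|_{\rm F}^2-(N-D)-\|\bTh-\bPi\bTh\|_{\rm F}^2\Big|
\le\tfrac12\|\bTh-\bPi\bTh\|_{\rm F}^2+C(\sqrt N+\sqrt{Dg}+g),
\]
where $C$ depends only on $L$.
\end{lemma}

\begin{proof}
The expression inside the absolute value is
\[
(\|\E\|_{\rm F}^2-N)-(\|\bPi\E\|_{\rm F}^2-D)+2\langle\E,\bTh-\bPi\bTh\rangle.
\]
We bound each term with probability at least $0.99$. The first is $O(\sqrt N)$.

Each inclusion that defines an $\mathcal L_i$ or an $\mathcal R_i$ is given by a matrix with orthonormal columns, and these matrices have $g$ entries in total. The projection $\bPi$ is a polynomial of degree at most $2L$ in these entries. It is also Lipschitz in each of the matrices for the operator norm. By a volume argument, the family of projections has $2^{-s}$-nets in operator norm with log-cardinality $O\{g(s+1)\}$. Furthermore $\tr(\bPi-\bPi')=0$ and $\|\bPi-\bPi'\|_{\rm F}\le\sqrt{2D}\|\bPi-\bPi'\|$. The Hanson--Wright inequality \citep{vershynin2018} states that a Gaussian quadratic form with matrix $\B$ is within $C(\|\B\|_{\rm F}\sqrt t+\|\B\|t)$ of its mean with probability at least $1-2e^{-t}$. Chaining along the nets therefore bounds the second term uniformly by
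\[
C\sum_{s\ge0}2^{-s}\big\{\sqrt{Dg(s+1)}+g(s+1)\big\}\lesssim\sqrt{Dg}+g.
\]

For the third term, consider the half-spaces through the origin with normals $\bTh-\bPi\bTh\ne{\bf 0}$. Any $s\ge g$ polynomials of degree at most $2L$ in $g$ variables have at most $(CLs/g)^g$ sign patterns \citep{warren1968}. These half-spaces thus have VC dimension $O(g)$. By \citet{haussler1995}, their covering numbers in $L^1$ of any probability measure are at most $(C/\epsilon)^{Cg}$. Under the Gaussian measure, the $L^1$ distance between two half-spaces is the angle between their normals divided by $\pi$. The unit normals therefore obey the same covering bound; see \citet{zhang2023} for related bounds. Dudley's entropy integral gives $|\langle\E,\bTh-\bPi\bTh\rangle|\le C\sqrt g\,\|\bTh-\bPi\bTh\|_{\rm F}$ for all $\bPi$. Now use $2xy\le x^2/2+2y^2$.
\end{proof}

\begin{proof}[Proof of the upper bound]
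Let $\ell$ be the squared distance from $\bTh$ to $\mathcal T$. Apply Lemma \ref{le:unif} to \eqref{eq:one} with $D_j=D_{(1)}$, so that $g\lesssim D_{(2)}$, and minimize over $\bPi$. Since $k_i^2\le\min(D_i,D_{i+1})\le D_{(2)}$, we have $|df-D_{(1)}|\lesssim D_{(2)}$. It follows that, with probability at least $0.95$,
\[
|{\rm SSE}-(N-df)-\ell|\le\ell/2+C\big\{\sqrt N+(D_{(1)}D_{(2)})^{1/2}\big\}.
\]
This proves (i) when $k^2\le D_{(3)}$.

Let $k^2>D_{(3)}$ and $k_j=k$. Both $D_j$ and $D_{j+1}$ are at least $k^2$, so they are the two largest block sizes. For the family \eqref{eq:two} we then have $g\lesssim D_{(3)}\le D$ and $k\sqrt D=(D_{(1)}D_{(2)})^{1/2}$. Write $\bTh$ for the mean of the copies. The events of Lemma \ref{le:unif} for $\Z_1$ and of Theorem \ref{th:rank} for $\wh\bPi\Z_2$, given $\Z_1$, hold together with probability at least $0.9$. We work on their intersection.

If $\bTh\in\mathcal T$, it lies in one of the subspaces \eqref{eq:two}, and the first stage accepts. The matrix $\wh\bPi\bTh$ is obtained from the $j$th unfolding of $\bTh$ by multiplication on both sides. It has rank at most $k$, so the second stage accepts as well.

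Conversely, suppose that both stages accept. Lemma \ref{le:unif} gives
\[
\|\bTh-\wh\bPi\bTh\|_{\rm F}^2\lesssim\sqrt N+(DD_{(3)})^{1/2}.
\]
Since $\omega\ge2$, Theorem \ref{th:rank} gives $t_k(\wh\bPi\bTh)\lesssim k\sqrt D/\log^2(e+k)$. The best rank-$k$ approximation of $\wh\bPi\bTh$ belongs to $\mathcal T$. Adding the two bounds yields $\ell\lesssim\Psi$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
The squared distance to $\mathcal T$ is at least the tail $t_{k_i}$ of the $i$th unfolding. Both dimensions of the first unfolding are at least $2k_1$, so \eqref{eq:base} gives $\rho^2(\mathcal T)\gtrsim\sqrt N$. Since $D_{(1)}D_{(2)}\le k^4N$, this suffices for bounded $k$. Assume from now on that $k$ is large.

\textit{Deleting a block.} We construct a submodel with one block fewer by setting entries to zero and merging two indices. To delete the last block, restrict index $L$ to $k_{L-1}$ values and merge it with index $L-1$. The last rank constraint then holds automatically. To delete an interior block $j$ with $k_{j-1}\ge k_j$, restrict index $j$ to $s=\lfloor k_{j-1}/k_j\rfloor\le m_j$ values and merge it with index $j-1$. If the $j$th unfolding has rank at most $k_j$, then the $(j-1)$th has rank at most $sk_j\le k_{j-1}$, so that constraint can be dropped. The remaining cases are symmetric.

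The smaller null is contained in $\mathcal T$, and each of its unfoldings is an original unfolding with the same rank bound, up to zero padding. Because $sk_j\ge k_{j-1}/2$, the remaining block sizes and $\omega$ decrease by at most a factor of two. Delete all but the three largest blocks, and relabel the result as $(m_1,m_2,m_3)$ with ranks $(k_1,k_2)$ and block sizes $D_1,D_2,D_3$. Its reduction factor $\omega'$ is at least $2^{3-L}\omega$. In (iii) we have $\omega'\ge4$. In (ii) we have $\lfloor\omega'\rfloor\ge\max(4,k^{\eta/2})$, and we use Lemma \ref{le:spike} with $\eta/2$.

\textit{Two adjacent blocks.} Suppose that the two originally largest blocks are now adjacent, say the second and third. Apply Lemma \ref{le:spike}(c) with
\[
(p,a,J,n_2)=(m_1,k_1,m_2,m_3)\quad\text{and rank }k_2.
\]
Its class $\mathcal N$ is the three-block null, and $k_2\sqrt{n_1n_2}=\sqrt{D_2D_3}$. We obtain
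\[
\rho^2(\mathcal T)\gtrsim\sqrt{D_2D_3}\,\big\{\log^{-2}(e+k_2)+\min(1,\sqrt{D_1}/k_2)\big\}.
\]
Since $k_2\le k$, this is at least a constant multiple of the second term of \eqref{eq:Psi}.

\textit{Two end blocks.} Otherwise they are the first and third, and by symmetry we may assume $k_1\ge k_2$. Let $s=\lfloor k_1/k_2\rfloor$ and $p=\lfloor m_2/s\rfloor\ge\lfloor\omega'\rfloor$. Embed $\mathbb R^s\otimes\mathbb R^p$ in $\mathbb R^{m_2}$, and apply Lemma \ref{le:spike}(b) with $J=m_1s$, $n_2=m_3$ and rank $k_2$. The first unfolding of a term $(z\otimes\xi)w\trans$ has rank at most $s$, so a sum of $k_2$ such terms belongs to the null. Hence
\[
\rho^2(\mathcal T)\gtrsim k_2\sqrt{m_1sm_3}\ge\sqrt{D_1D_3/2}.
\]
This proves (ii). For (iii), fix $\V$ or $z$ in these two constructions and use Lemma \ref{le:spike}(a).
\end{proof}

\begin{proof}[Passage to the regression model]
Under Assumption \ref{as:design}, put $\bG=\bG_1\otimes\bG_2$ and $\bTh=\bG^{1/2}\C_0/\sigma$. This map acts invertibly on each of the first two indices, so $\C_0$ satisfies \eqref{eq:nrrr} if and only if $\bTh\in\mathcal T$. The lack of fit $\ell(\C_0)$ lies between the squared distance from $\bTh$ to $\mathcal T$ and $\kappa$ times that quantity. The statistic $\bG^{1/2}(\X\trans\X)^{-1}\X\trans\Y/\sigma$ is sufficient and has mean $\bTh$. Its columns are independent Gaussian, with a known covariance between $\kappa^{-1}\I$ and $\I$. Adding independent noise turns it into an observation with white noise of variance one. Conversely, it can be generated by adding noise to an observation with white noise of variance $1/\kappa$. The squared minimax separation in the regression model thus lies between $\rho^2(\mathcal T)/\kappa$ and $\kappa\rho^2(\mathcal T)$.
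\end{proof}

\end{document}
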